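# The Last Iterate of FedMABA Has No Rate Uniform in the Number of Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedMABA pursues fairness in federated learning by raising the weights of clients that have accumulated large losses. It restrains these weights with a KL constraint and mixes them with plain averaging. We ask how well these safeguards protect the current server model in a favorable setting: $N$ smooth convex losses that vanish at a common minimizer, full participation, one exact local gradient step of size at most the inverse smoothness, and losses reported at the broadcast model. For fixed hyper-parameters, large $N$ and unrestricted dimension, we prove that the worst-case loss after $T$ rounds is, up to constant factors,
$$\min\big\{T^{-\Theta(1/\ln N)},\ e^{\Theta(\ln^2N)}/T\big\}.$$
In particular, for any fixed $a>0$, there are instances with $\lceil T^a\rceil$ clients in which every client starts with loss $O(\ln T/T)$ and has constant loss at round $T$. In the same setting, FedAvg and the best iterate of FedMABA have loss $O(1/T)$ for all $N$.

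## I. Introduction

Fair federated learning (FL) often replaces the uniform weights of FedAvg [2] with weights that favor poorly served clients. FedMABA, due to Wang et al. [1], updates the weights multiplicatively, keeps them in a KL ball around the uniform distribution, and mixes them with uniform weights. Its convergence theorem concerns the smallest gradient norm over all rounds, and the algorithm returns the best model it has evaluated. During training, however, clients receive the current model. It is natural to hope that the guarantee extends to that model, at least when one model is optimal for every client.

We show that it does not, and we determine what holds instead. We work with smooth convex losses that vanish at a common minimizer, full participation and one exact local step (Sec. III). Our contributions are as follows.

1. We prove that the last iterate has average loss at most $C\min\{T^{-c/\ln N},e^{C\ln^2N}/T\}$, where the constants do not depend on $N$, $T$ or the dimension.
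2. For all large $N$ and all $T$, we construct an instance of dimension at most $T+2$ on which *every* client's loss obeys a lower bound of the same form. The weights are those that FedMABA itself computes. The result covers every positive mixing coefficient, KL radius and bandit step size.
3. We deduce that the worst-case last-iterate loss tends to zero exactly when $N=T^{o(1)}$. For large $N$ and small $\varepsilon\ge1/N$, guaranteeing loss $\varepsilon$ takes $N^{\Theta(\ln(1/\varepsilon))}$ rounds.

## II. Related Work

**Multiplicative client weights** are standard in minimax learning. FedMABA takes its weight update from BanditMTL [3]. Without mixing or the KL constraint, it becomes the full-batch form of the group DRO algorithm of Sagawa et al. [5], which targets the objective of agnostic FL [4]. The classical convex guarantees concern averaged iterates [6]. Zhai et al. [7] prove convergence for overparameterized least squares when the weights have positive limits.

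In zero-sum games, multiplicative weights can move away from equilibrium [8]. The result closest in spirit to ours is that of Cai et al. [9], who show that optimistic multiplicative weights has no game-independent last-iterate rate. In our setting the learner has one model that is optimal against all weights, and the losses are summable.

**Last-iterate analysis** by comparison with earlier iterates is due to Shamir and Zhang [10] and was refined by Zamani and Glineur [11]. For SGD on smooth convex losses with a common minimizer, this approach gives polynomial rates [12], [13], and Schliserman and Koren [14] obtain $\tilde O(1/T)$. Our upper bound uses the same comparison, with power-law weights as in [12]. Our lower bound uses the interpolation theorem of Taylor, Hendrickx and Glineur [15]. It also borrows an idea from alternating projections [16]: many nearly tangential steps can carry a point around a sphere with little loss of norm.

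These SGD bounds rely on unbiased updates. FedMABA's weights remember past losses, and we show that the cost of this memory is governed by $\ln N$.

## III. Preliminaries and Metrics

Sec. III-A states the algorithm, Sec. III-B defines the quantity we study, and Sec. III-C gives two tools.

### A. The FedMABA Iteration

Let $F(w)=(F_1(w),\dots,F_N(w))$ be the client losses and $f=\frac1N\sum_iF_i$. For $\theta\in\mathbb R^N$ put
$$Z(\theta)=\frac1N\sum_ie^{\theta_i},\qquad p(\theta)_i=\frac{e^{\theta_i}}{NZ(\theta)},\qquad \mathcal K(\theta)=\langle p(\theta),\theta\rangle-\ln Z(\theta).$$
Thus $\mathcal K(\theta)$ is the KL divergence of $p(\theta)$ from the uniform distribution. Starting from $\theta^{-1}=0$, round $t\ge0$ computes
$$\begin{aligned}\theta^t&=\frac{\theta^{t-1}+\eta_bF(w_t)}{1+\lambda_t},& p^t&=p(\theta^t),\\ q_i^t&=\alpha p_i^t+\frac{1-\alpha}N,& w_{t+1}&=w_t-\eta\sum_iq_i^t\nabla F_i(w_t).\end{aligned}\tag{1}$$
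Here $\lambda_t\ge0$ is the least value for which $\mathcal K(\theta^t)\le\rho$. This is the entropic projection onto the KL ball. We write $Z_t=Z(\theta^t)$.

Iteration (1) is Algorithm 1 of [1] with full participation and one exact local step. We take the reported loss to be the loss at the broadcast model, and the multiplier to be zero when the constraint is slack. We allow any $\alpha\in(0,1]$, $\rho\in(0,\infty]$ and $\eta_b>0$.

### B. Worst-Case Last-Iterate Loss

**Assumption 1 (Common Minimizer).** Each $F_i:\mathbb R^d\to[0,\infty)$ is convex and $L$-smooth, and $0<\eta\le1/L$. There is a $w^*$ with $\|w_0-w^*\|\le R$ and $F_i(w^*)=0$ for all $i$.

**Definition 1 (Worst-Case Loss).** $\mathrm{Err}(T,N)$ is the supremum of $f(w_T)$ over all $N$-client instances, of any dimension, that satisfy Assumption 1.

The parameters $\alpha,\rho,\eta_b,\eta,L$ and $R>0$ are fixed. The positive constants $c,C,N_0,\varepsilon_0$ depend only on them. Multiplying losses by $\eta_b$ and lengths by $\sqrt{\eta_b/\eta}$ reduces every case to $\eta=\eta_b=1$ and $L\le1$. All constructions and proofs use this normalization.

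### C. Two Tools

**Lemma 1 (Smooth Convex Interpolation, [15, Corollary 1]).** A finite family $(w_t,f^t,g^t)$ consists of points, values and gradients of a convex $L$-smooth function if and only if, for all $s,t$,
$$f^s-f^t-\langle g^t,w_s-w_t\rangle\ge\frac1{2L}\|g^s-g^t\|^2.$$

**Lemma 2 (Size of the Projection).** Let $\theta,\ell\in[0,\infty)^N$ with $\mathcal K(\theta)\le\rho$. Put $\tilde\theta=\theta+\ell$ and $\bar\ell=\max_i\ell_i$, and suppose that projecting $\tilde\theta$ requires $\lambda>0$. Call $\vartheta=z\tilde\theta$ *intermediate* if $\frac1{1+\lambda}\le z\le1$. Then $\mathcal K(\vartheta)\ge\rho$ for all intermediate $\vartheta$, and
$$\ln(1+\lambda)\,\min_{\vartheta}\operatorname{Var}_{p(\vartheta)}(\vartheta)\le e^{\bar\ell}\sum_ip(\theta)_i\,\tilde\theta_i\ell_i,\tag{2}$$
$$Z(\tilde\theta)-Z\Big(\frac{\tilde\theta}{1+\lambda}\Big)\le\ln(1+\lambda)\,e^{\bar\ell}Z(\theta)\big(\rho+\ln Z(\theta)+\bar\ell\big).\tag{3}$$

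*Proof.* We have $\partial_i\mathcal K(\vartheta)=p(\vartheta)_i(\vartheta_i-\langle p(\vartheta),\vartheta\rangle)$. Integrating from $\theta$ to $\tilde\theta$ bounds $\mathcal K(\tilde\theta)-\rho$ by the right side of (2). The derivative of $\mathcal K(z\tilde\theta)$ in $\ln z$ is the variance in (2), and $\mathcal K=\rho$ at $z=1/(1+\lambda)$. This proves the first two claims.

For (3), use $e^x-e^{x/(1+\lambda)}\le xe^x\ln(1+\lambda)$ for $x\ge0$, together with $\langle p(\theta),\theta\rangle\le\rho+\ln Z(\theta)$. ∎

## IV. Last-Iterate Analysis of FedMABA

This section states the results. Sec. V constructs the hard instance, and the appendices contain the remaining proofs.

### A. Upper and Lower Bounds

**Theorem 1 (Upper Bound).** Under Assumption 1, for all $N\ge2$ and $T\ge1$, iteration (1) satisfies
$$\sum_{t\ge0}f(w_t)\le C\qquad\text{and}\qquad f(w_T)\le C\min\Big\{T^{-c/\ln N},\ \frac{e^{C\ln^2N}}T\Big\}.$$

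**Theorem 2 (Lower Bound).** For all $N\ge N_0$ and $T\ge1$, there is an instance of dimension at most $T+2$ that satisfies Assumption 1 and on which (1) gives
$$\max_iF_i(w_0)\le\frac{C\ln N}T,\qquad \min_iF_i(w_T)\ge c\min\Big\{T^{-C/\ln N},\ \frac{e^{c\ln^2N}}T\Big\}.$$

### B. Consequences for the Server Model

**Corollary 1 (Threshold and Round Complexity).**

(a) For any sequence $N_T\ge2$, we have $\mathrm{Err}(T,N_T)\to0$ if and only if $\ln N_T/\ln T\to0$.

(b) Let $T_\varepsilon(N)$ be the least $T\ge 1$ such that $\mathrm{Err}(T',N)\le\varepsilon$ for all $T'\ge T$. For $N\ge N_0$ and $\varepsilon\le\varepsilon_0$,
$$T_\varepsilon(N)=\varepsilon^{-1}\exp\Big(\Theta\big(\ln N\cdot\min\{\ln N,\ln(1/\varepsilon)\}\big)\Big).$$

*Proof.* Theorem 1 gives sufficiency in (a). If $N_T\ge T^a$ along a subsequence, Theorem 2 eventually gives loss at least $ce^{-C/a}$ along it. For (b), solving the two bounds for $T$ gives
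$$\min\{(c/\varepsilon)^{\ln N/C},\,ce^{c\ln^2N}/\varepsilon\}\le T_\varepsilon(N)\le1+\min\{(C/\varepsilon)^{\ln N/c},\,Ce^{C\ln^2N}/\varepsilon\}.$$
Now take $N_0$ large and $\varepsilon_0$ small. ∎

**Remark 1 (Model selection matters).** By Theorem 1 and convexity, the best and the averaged iterate have loss at most $C/T$ for every $N$. So does the last iterate of FedAvg, which is gradient descent here. For FedMABA, convexity and $\|w_T-w^*\|\le R$ give $\|\nabla f(w_T)\|\ge f(w_T)/R$. Hence its last gradient norm also has no rate uniform in $N$. This does not contradict the theorem of [1], which takes a minimum over rounds.

**Remark 2 (All clients are harmed).** The robust objective of [1] lies between the average and the largest client loss. With $N=\lceil T^a\rceil$, FedMABA can therefore raise its own objective from $O(\ln T/T)$ to a constant.

## V. The Hard Instance

A group holding an $e^{-h}$ fraction of the clients has almost no influence until it has accumulated loss of order $h$. It then gains weight quickly and pushes the model. We arrange a sequence of such groups so that the model travels around a slowly shrinking sphere centered at $w^*=0$. Every $h$ pushes, the motion speeds up by a constant factor, and the losses grow with it. The radius meanwhile shrinks only by a factor $1-O(1/h)$. With $N$ clients, $h$ can be of order $\ln N$.

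### A. Scales and Clock

We use a constant $A$ that depends only on $\alpha$ and is fixed in Sec. V-C. We then take $\delta>0$ sufficiently small in terms of $\alpha,\rho,L,R$. Constants in $O(\cdot)$ do not depend on $\delta$, $N$ or $T$. Put
$$H=\tfrac16\ln N,\qquad \sigma=\frac A{\delta^2H},\qquad \Lambda=\min\{\ln T,\ H/\sigma\},$$
and choose $N_0$ so that $H\ge\delta^{-4}$. Define positive functions of $u\in\mathbb R$ by
$$h(u)=\min\Big\{H,\ \delta^{-4}+\frac{\max\{-u,0\}}{10}\Big\},\qquad \frac{\nu'}\nu=\frac1h,\qquad \frac{r'}r=-\frac A{(\delta h)^2},$$
$$m=\frac{r^2}{(\delta h)^2},\qquad \mu=m\nu,\qquad r(0)=\delta^2e^{-\sigma\Lambda},\qquad \nu(0)=\min\Big\{\delta^3m(0)^2,\frac{e^\Lambda}T\Big\}.$$
The variable $u$ counts pushes, $\nu$ is the number of pushes per round, and $r$ is the radius. The function $m$ sets the weight of a pushing group, and $\mu$ sets the loss level.

Let $u(t)$ solve $\dot u=\nu(u)$ with $u(T)=0$. Write $u_t=u(t)$, $h_t=h(u_t)$, and so on, for $0\le t\le T+1$.

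**Lemma 3 (Scales).** On $[u_0-1,2]$ the following hold.

(a) Almost everywhere, $0.99\le h\mu'/\mu\le1.2$, and the logarithmic derivatives of $h,\nu,r,m$ are at most $1/h$ in absolute value.

(b) $r=O(\delta^2)$, $mh^2=O(\delta^2)$, $\int m=O(\delta^4)$ and $\nu=O(\delta^3m^2)$.

(c) $Nme^{-3H}\ge1/\delta$.

Moreover, $\nu_0\le H/T$ and $\mu_T\ge\delta^{33}\min\{T^{-6\sigma},e^{H/(2\sigma)}/T\}$.

### B. Groups and Their Weights

Let $B(z)=\cos^2(\pi z/2)$ for $|z|\le1$, and $B(z)=0$ otherwise. Put
$$S(z)=\int_{-\infty}^zB,\qquad Q(z)=\exp\Big(-\int_z^\infty(1-S)\Big).$$
Then $\sum_{j\in\mathbb Z}B(z-j)=1$. Also $Q'>0$ on $(-\infty,1)$, $Q(-1)=1/e$, and $Q=1$ on $[1,\infty)$.

There is one group for each integer $j\in(u_0-1,1]$. Define
$$x_j(u)=S(u-j+h(j))-S(u-j),\qquad \ell_j^t=\nu(j)x_j(u_t),\qquad I_j(u)=\int_u^\infty\frac{\nu(j)}{\nu(z)}x_j(z)\,dz.$$
The plateau $x_j$ rises from 0 to 1 near $j-h(j)$ and returns to 0 near $j$. Group $j$ has
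$$N\pi_j=\big\lceil N\alpha^{-1}m(j)e^{-I_j(u_0)}\big\rceil$$
clients, each with *private loss* $\ell^t_j$ in round $t$. All other clients are *idle* and have private loss zero.

Run the weight update in (1) on the private losses. Here and in Appendix B, $q_j^t$ denotes the resulting total weight of group $j$.

Call group $j$ *live* in round $t$ if $|u_t-j|\le2h(j)+1$. There are $O(h_t)$ live groups. For each of them, $h,\nu,m$ at $j$ and at $u_t$ agree up to absolute constant factors, by Lemma 3(a).

**Lemma 4 (Weights).** The groups contain fewer than $N/2$ clients in total. There is a $C_1$ depending only on $\alpha$ such that $\sum_jq_j^t\ell_j^t\le C_1\mu_t$. While group $j$ is live,
$$q_j^t=m(j)\Big[Q(u_t-j)+\frac{1-\alpha}\alpha Q(u_0-j)+\epsilon_j^t\Big],$$
where $\epsilon_j^t=O(\delta)$ and $\epsilon_j^{t+1}-\epsilon_j^t=O(\delta\nu_t)$.

The KL projection may be active. The lemma shows that it barely affects the live groups.

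### C. Trajectory, Losses and Gradients

Fix a smooth, even, compactly supported $\psi\ge0$ that is nonincreasing on $[0,\infty)$, with $\|\psi\|_2=\|\psi'\|_2=1$. Let $V(\varphi)=\psi(\cdot-\varphi)\in L^2(\mathbb R)$. Then $\langle V(\varphi),V(\varphi')\rangle=K(\varphi-\varphi')$, where $K=\psi*\psi$.

The function $K$ is even, nonnegative and nonincreasing on $[0,\infty)$, with $K(0)=-K''(0)=1$. Choose $0<z_0\le1\le z_1$ so that $-K'(z)\ge z/2$ on $[0,z_0]$ and $K=0$ on $[z_1,\infty)$. Set $A=8(C_1+4)/z_0^2$.

Add one orthonormal direction $\mathbf e_j$ for each group. Let $\chi_j(u)$ be $2h(j)-|u-j|$ clipped to $[0,1]$, so that $\chi_jx_j=x_j$. Define
$$\zeta_t=\sum_j\sqrt{\delta m(j)}\,x_j(u_t)\mathbf e_j,\qquad v_j^t=\frac{\nu(j)\chi_j(u_t)}{\sqrt{\delta m(j)}}\mathbf e_j,\qquad \bar v_t=\sum_jq_j^tv_j^t.$$
These vectors satisfy
$$\langle v_j^t,\zeta_s\rangle=\chi_j(u_t)\,\ell_j^s.\tag{4}$$

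Write $\partial\zeta_t=\zeta_t-\zeta_{t+1}$. The iterates are $w_t=W_t+\zeta_t$, where $W_t=r_tV(\varphi_t)$ and $\varphi_0=0$. The increment $\Delta_t=\varphi_{t+1}-\varphi_t$ is the least positive solution of
$$\|W_t-W_{t+1}\|^2=Y_t:=\langle\bar v_t,\partial\zeta_t\rangle-\|\partial\zeta_t\|^2-\mu_t\nu_t/h_t.\tag{5}$$

Finally, define a common gradient and a common loss:
$$y_t=w_t-w_{t+1}-\bar v_t,\qquad \kappa_0=\mu_0,\qquad \kappa_{t+1}=\kappa_t+\mu_t\nu_t/h_t+\delta\mu_t\nu_t^2.\tag{6}$$
Comparing increments, using Lemma 3(a,b), gives $\mu_t/2\le\kappa_t\le2\mu_t$.

At $w_t$, for $0\le t\le T$, an idle client has value $\kappa_t$ and gradient $y_t$. A client in group $j$ has value $\kappa_t+\ell_j^t$ and gradient $y_t+v_j^t$. At $w_*=0$, every client has value and gradient zero.

**Proposition 1 (Consistency).** Equation (5) has a positive solution for each $t\le T$, and every client's data satisfy the inequalities of Lemma 1.

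*Proof of Theorem 2.* Project all gradients onto the span of $w_0,\dots,w_{T+1}$. This preserves the interpolation inequalities. Lemma 1 then gives convex $L$-smooth losses on that span, each with minimum value zero at the origin. Also $\|w_0\|^2=r_0^2+O(\delta m_0h_0)\le R^2$.

Adding the same number $\kappa_t$ to all losses does not change the weights. By induction, FedMABA therefore uses the weights of Lemma 4 and visits the prescribed points, because its aggregated gradient is $y_t+\bar v_t=w_t-w_{t+1}$.

Every initial loss is $O(\nu_0)$, and every final loss is at least $\mu_T/2$. Lemma 3 finishes the proof, since $\sigma=\Theta(1/\ln N)$ and $H/\sigma=\Theta(\ln^2N)$ once $\delta$ is fixed. ∎

## VI. Conclusion and Future Works

For iteration (1) on smooth convex losses with a common zero, the KL constraint and the mixing step do not give a last-iterate rate uniform in the number of clients. Selecting or averaging the iterates does.

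Our bounds match up to constant factors and constants in the exponents. They are asymptotic: $N_0$ is very large, and the hard instance depends on $T$ and has growing dimension. The sharp constants remain open, as do the rates in fixed dimension, with several local steps, and under partial participation.

## Appendix A. Proof of Theorem 1

**Step 1: Summable losses.** Let $G^t=\sum_iq_i^tF_i$. It is convex and $1$-smooth, with minimum zero at $w^*$. The standard inequalities for a gradient step give, for all $z$,
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2G^t(w_t),$$
$$\|w_{t+1}-z\|^2\le\|w_t-z\|^2-2\big(G^t(w_{t+1})-G^t(z)\big).\tag{7}$$
Hence $\sum_tG^t(w_t)\le R^2/2$, $F_i(w_t)\le R^2/2$ and $G^t(w_{t+1})\le G^t(w_t)$.

We have $\theta^t\ge0$ and $\theta^t-\theta^{t-1}\le F(w_t)$. Convexity of $\ln Z$ gives
$$\ln Z_t-\ln Z_{t-1}\le\langle p^t,\theta^t-\theta^{t-1}\rangle\le G^t(w_t)/\alpha.$$
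Therefore $1\le Z_t\le C$, $p_i^t\ge c/N$ and $\theta_i^t\le C\ln N$. In particular, $q_i^t$ and $p_i^t$ agree up to constant factors.

Put $\gamma_t=\langle p^{t-1},F(w_t)\rangle$, with $p^{-1}$ uniform. Then $f(w_t)\le C\gamma_t$ and $\sum_t\gamma_t\le C$, which proves the first claim. Summing (7) with $z=w_s$ gives
$$\sum_{t=s+1}^T\gamma_t\le C\sum_{t=s}^{T-1}\langle p^t,F(w_s)\rangle.\tag{8}$$

**Step 2: Movement of the weights.** Let $a_i^t=e^{\theta_i^t}$. We claim that
$$\frac1N\sum_i(a_i^t-a_i^{t-1})_+\le C\gamma_t,\qquad \frac1N\sum_i(a_i^{t-1}-a_i^t)_+\le C\gamma_t\ln N.\tag{9}$$
The first bound follows from $e^{F_i(w_t)}-1\le CF_i(w_t)$. The second is trivial unless $\lambda_t>0$.

In that case, let $\vartheta$ be intermediate and $p=p(\vartheta)$. Then $p_i\ge c/N$, and the mean of $\ln(Np_i)$ under $p$ is at least $\rho$. At least $(1-e^{-\rho/2})N$ indices have $\ln(Np_i)\le\rho/2$, so $\operatorname{Var}_p(\vartheta)\ge c$. Now (2) gives $\ln(1+\lambda_t)\le C\gamma_t\ln N$, and (3) proves the claim.

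**Step 3: Old losses under new weights.** We show that for $s\le t$,
$$\sum_{k=s}^t\langle p^t,F(w_k)\rangle\le C\ln N\sum_{k=s}^t\gamma_k.\tag{10}$$
Since $p^t$ lies in the KL ball, the Pythagorean inequality for entropic projection gives
$$\mathrm{KL}(p^t\|p^k)\le\mathrm{KL}(p^t\|p^{k-1})-\langle p^t,F(w_k)\rangle+\ln\sum_ip_i^{k-1}e^{F_i(w_k)}.$$
The last term is at most $C\gamma_k$. After telescoping, it remains to bound $\mathrm{KL}(p^t\|p^{s-1})$. With $a=a^t$ and $b=a^{s-1}$,
$$\begin{aligned}Z_t\,\mathrm{KL}(p^t\|p^{s-1})&\le\frac1N\sum_i\Big(a_i\ln\frac{a_i}{b_i}+b_i-a_i\Big)\\&\le\frac1N\sum_i\big(C\ln N\,(a_i-b_i)_++(b_i-a_i)_+\big).\end{aligned}$$
Summing (9) over rounds $s,\dots,t$ proves (10).

**Step 4: The first rate.** For $\beta\in(0,1]$, let $U_t=(T+1-t)^{-\beta}$ and $\omega_s=U_{s+1}-U_s$ for $s<T$. The $\omega_s$ are positive and nondecreasing, and $(T-s)\omega_s\le\beta U_s$. A nonnegative combination of the inequalities (10) gives
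$$\sum_{s\le t}\omega_s\langle p^t,F(w_s)\rangle\le C\ln N\sum_{s\le t}\omega_s\gamma_s.$$
Multiply (8) by $\omega_s$ and sum over $s<T$. For some $M=C\ln N\ge1$,
$$\sum_{t=0}^T(U_t-U_0)\gamma_t\le M\sum_{s<T}(T-s)\omega_s\gamma_s\le M\beta\sum_{t=0}^TU_t\gamma_t.$$
Take $\beta=1/(2M)$. Then $\sum_tU_t\gamma_t\le CT^{-\beta}$, so
$$\sum_{t=T-\tau+1}^T\gamma_t\le C(\tau/T)^\beta\qquad(1\le\tau\le T).\tag{11}$$
The case $\tau=1$ is the first rate.

**Step 5: The second rate.** Let $\tau=\lfloor TN^{-1/\beta}\rfloor$. If $\tau=0$, the bound $f(w_T)\le CN^{1/\beta}/T$ is trivial. Otherwise the sum in (11) is at most $C/N$.

We have $F_i(w_t)\le CN\gamma_t$, and (9) gives $\ln(Z_{t-1}/Z_t)\le C\gamma_t\ln N$. Thus $q_i^t\le e^{CN\gamma_t}q_i^{t-1}$, and
$$G^t(w_{t+1})\le G^t(w_t)\le e^{CN\gamma_t}G^{t-1}(w_t).$$
It follows that $\gamma_T\le C\gamma_t$ for $T-\tau<t\le T$. Averaging gives $\gamma_T\le C/\tau\le CN^{1/\beta}/T$. Finally, $N^{1/\beta}\le e^{C\ln^2N}$. ∎

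## Appendix B. Verification of the Hard Instance

### Proof of Lemma 3

Part (a) follows from $-1/10\le h'\le0$, $A/(\delta^2h)\le A\delta^2$, and
$$hm'/m=-2h'-2A/(\delta^2h).$$

Since $T=\int_{u_0}^0du/\nu=\int_{u_0}^0h\cdot(-1/\nu)'\,du$, we have
$$T/H\le1/\nu_0-1/\nu_T\le T.$$
So $\nu_0\le H/T$, and $\int_{u_0}^0du/h=\ln(\nu_T/\nu_0)\le\Lambda+1$. Splitting according to whether $h=H$ gives $\int_{u_0}^0du/h^2\le(\Lambda+1)/H+10\delta^4$. Hence $\ln(r_0/r_T)\le\sigma\Lambda+1$, and $r=O(\delta^2)$.

The rest of (b) holds because $mh^2=r^2/\delta^2$, $(r^2)'=-2Am$, and $\nu/m^2$ is increasing. For (c), $r\ge\delta^2e^{-H}/2$ gives
$$Nme^{-3H}\ge\delta^2e^H/(4H^2)\ge1/\delta.$$

Finally, $m_T=\delta^{10}e^{-2\sigma\Lambda}$ and $\mu_T=\min\{\delta^3m_T^3,\ m_Te^\Lambda/T\}$. The first entry is at least $\delta^{33}T^{-6\sigma}$. The second equals $\delta^{10}T^{-2\sigma}$ if $\Lambda=\ln T$, and is at least $\delta^{10}e^{H/(2\sigma)}/T$ otherwise. ∎

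### Proof of Lemma 4

**Step 1: The unprojected profile.** For $z\le j$ we have $1\le\nu(j)/\nu(z)\le e^{(j-z)/h(j)}$. Hence
$$\min\{j-u,h(j)\}-2\le I_j(u)\le3h(j).\tag{12}$$
Moreover, uniformly in $u$,
$$e^{-I_j(u)}-Q(u-j)\ \text{ and its derivative are }\ O(1/h(j)).\tag{13}$$
To see this, consider three ranges.

- For $u\ge j+1$, both functions equal 1.
- For $j-h(j)+1\le u\le j+1$, both are $O(e^{u-j})$. Their exponents, and the derivatives of these, differ by $O((1+|j-u|)^2/h(j))$.
- For smaller $u$, both functions and their derivatives are $O(e^{-h(j)})$.

By (12) and Lemma 3(c), rounding changes $\pi_j$ by a factor $1+O(\delta)$. Also $\ell_j^t=I_j(u_{t-1})-I_j(u_t)+O(\nu(j)^2)$, and only $O(h(j)/\nu(j))$ rounds contribute. So
$$\sum_{s\le t}\ell_j^s=I_j(u_0)-I_j(u_t)+O(\delta).$$
Whenever $0\le\vartheta_j\le\sum_{s\le t}\ell_j^s$, it follows that
$$\pi_je^{\vartheta_j}\le2\alpha^{-1}m(j)e^{-I_j(u_t)}.\tag{14}$$
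This applies to $\theta^{t-1}$, $\theta^t$, $\theta^{t-1}+\ell^t$ and the intermediate vectors of round $t$.

The sum of (14) over $j$ is $O(\delta^4)$. Thus $Z(\vartheta)=1+O(\delta^4)$, and idle clients form a majority both in number and in $p(\vartheta)$-mass.

If $\ell_j^t>0$, then $j$ is live, $j>u_t-1$, and $I_j(u_t)\ge j-u_t-3$. Summing a geometric series gives
$$\sum_j\pi_je^{\vartheta_j}\ell_j^t\le C_1\mu_t,\tag{15}$$
where $C_1$ is an absolute constant divided by $\alpha$. Since $q_j^t\le\pi_je^{\theta_j^t}$, this proves the first two claims.

**Step 2: The projection is small.** Suppose $\lambda_t>0$, and let $\vartheta$ be intermediate. Then $\langle p(\vartheta),\vartheta\rangle\ge\rho$. We bound the contribution to this mean from groups with $0<\vartheta_j\le h_t/4$. Their plateaus have begun, so $h(j)\ge h_t/2$.

- If $j\ge u_0+h(j)$, then $\pi_j=O(m(j)e^{-h(j)})$ by (12). Such a group contributes $O(m(j))$, and the total is $O(\delta^4)$.
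- The other groups are live in round 0. There are $O(h_0)$ of them, and by (14) they contribute $O(m_0h_0^2)=O(\delta^2)$ in total.

So coordinates above $h_t/4$ contribute at least $\rho/2$ to the mean, and the second moment is at least $\rho h_t/8$. Since $\vartheta$ vanishes on at least half of the mass, its variance is at least $\rho h_t/16$.

By (12) and (15), the right side of (2) is $O(h_t\mu_t)$. Hence $\lambda_t=O(\mu_t)$. By (3) and (15), $|Z_t-Z_{t-1}|=O(\mu_t)$ in every round.

**Step 3: The actual profile.** We have $\theta_j^t=\sum_{s\le t}(\ell_j^s-\lambda_s\theta_j^s)$. Before group $j$ becomes live, $\theta_j^s=0$. While it is live,
$$\lambda_s\theta_j^s=O(\mu_sh_s)=O(\delta^2\nu_s/h_s),$$
and these terms sum to $O(\delta^2)$. Therefore $\alpha\pi_je^{\theta_j^t}/Z_t$ equals $m(j)e^{-I_j(u_t)}$ times a factor $1+O(\delta)$ whose increments are $O(\delta\nu_t)$. Add $(1-\alpha)\pi_j$ and apply (13). ∎

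### Proof of Proposition 1

**Step 1: A model inequality.** Define
$$P(u,z)=\sum_{j\in\mathbb Z}\Big[Q(u-j)+\frac{1-\alpha}\alpha Q(u_0-j)\Big]B(z-j),$$
$$\Pi(u,z)=\sqrt{P(u,u)P(z,z)}-P(u,z).$$
The function $P$ is Lipschitz, nondecreasing in $u$ and nonincreasing in $z$. It satisfies $P\le1/\alpha$ and $P(u,u)\ge1/e$.

If $|u-z|\le1/4$, the integer nearest to $z$ contributes at least $\frac12\min_{[-3/4,3/4]}Q'>0$ to $\partial_uP$. Hence $|P(u,z)-P(z,z)|$ is at least a constant times $\min\{1,|u-z|\}$. Monotonicity in $z$ gives
$$\Pi(u,z)\le\tfrac12\big(P(z,z)-P(u,z)\big)\quad(z<u),$$
$$\Pi(u,z)\ge\sqrt{P(u,u)}\big(\sqrt{P(z,z)}-\sqrt{P(u,z)}\big)\quad(z>u).$$
Thus, for some $c_1>0$ depending only on $\alpha$,
$$\operatorname{sign}(z-u)\,\Pi(u,z)\ge c_1\min\{1,|z-u|\}.\tag{16}$$

**Step 2: Local estimates.** The *window* of a round $t_0$ consists of the rounds $t\le T$ with $|u_t-u_{t_0}|\le2z_1\delta h_{t_0}$. In Steps 2 and 3, the unsubscripted $h,\nu,m,\mu,r$ denote values at $t_0$. These functions vary by factors $1+O(\delta)$ within the window.

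Call a quantity indexed by one or two rounds of the window *negligible* if it is $O(\delta)$ and changes by $O(\delta\nu)$ when an index increases by one. This property is preserved under multiplication by a bounded quantity with increments $O(\nu)$. Write $\simeq$ for equality up to a negligible term.

Since $(u_{k+1}-u_k)/\nu\simeq1$ and $B'$ is Lipschitz,
$$\frac{x_j(u_k)-x_j(u_{k+1})}\nu\simeq B(u_k-j)-B(u_k-j+h(j)).$$
The points $j-h(j)$ are at least one apart, so the left side is nonzero for at most six groups. All of them have $\chi_j=1$ throughout the window.

For a group whose plateau is falling, $m(j)\nu(j)=(1+O(\delta))\mu$. For a group whose plateau is rising, $j-u_t\ge h/2$, so $q_j^t/m\simeq0$ by Lemma 4. Using (4) and Lemma 4, we obtain
$$\frac{\langle\bar v_t,\partial\zeta_k\rangle}{\mu\nu}\simeq P(u_t,u_k),\qquad \frac{\langle\partial\zeta_t,\partial\zeta_k\rangle}{\mu\nu}\simeq0,\qquad \frac{Y_t}{\mu\nu}\simeq P(u_t,u_t).\tag{17}$$

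In particular $Y_t>0$. Put $\xi_t=(r_t-r_{t+1})/\sqrt{Y_t}$. The radius decreases at rate $A\mu(u)/r(u)$ in time, so $\xi_t=O(1/(\delta h))$, with increments $O(\nu/(\delta h))$. Equation (5) reads
$$2r_tr_{t+1}\big(1-K(\Delta_t)\big)=Y_t(1-\xi_t^2).$$
Since $1-K(z)=z^2/2+O(z^4)$, it has a least positive solution, and
$$\Delta_t=(1+O(\delta))\sqrt{P(u_t,u_t)}\,\frac\nu{\delta h}\ \ge\ 0.6\,\frac{u_{t+1}-u_t}{\delta h}.\tag{18}$$
Consequently, every round $s$ outside the window has $|\varphi_s-\varphi_{t_0}|\ge z_1$.

By Taylor's theorem, the unit vector $n_t=(W_t-W_{t+1})/\sqrt{Y_t}$ satisfies
$$n_t=\xi_tV(\varphi_t)-\sqrt{1-\xi_t^2}\,V'(\varphi_t)+O(\Delta_t).$$
Hence
$$\|n_{t+1}-n_t\|=O(\nu/(\delta h))=O(\delta\nu).\tag{19}$$

**Step 3: Nearby pairs.** Let $D(t,s)=\kappa_s-\kappa_t-\langle y_t,w_s-w_t\rangle$. In this step and the next we prove that
$$D(t,s)\ge\frac\delta{10}\max\{\mu_t,\mu_s\}\min\{1,(u_t-u_s)^2\}.\tag{20}$$
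Use the window of $t$. Call $s$ *nearby* if $s<t$ lies in the window, or if $s>t$ and $u_s-u_t\le A$. In the second case $s$ also lies in the window.

Put $E(t,k)=\langle y_t,w_k-w_{k+1}\rangle$. By (5), $E(k,k)=-\mu_k\nu_k/h_k$. So (6) gives
$$D(t,s)=\operatorname{sign}(s-t)\sum_{k=\min(s,t)}^{\max(s,t)-1}\big[E(t,k)-E(k,k)+\delta\mu_k\nu_k^2\big].\tag{21}$$
We have
$$E(t,k)=\sqrt{Y_tY_k}\,\langle n_t,n_k\rangle+\langle\partial\zeta_t,\partial\zeta_k\rangle-\langle\bar v_t,\partial\zeta_k\rangle.$$
Write $d_k=\min\{1,|u_t-u_k|\}$. A negligible term changes by $O(\delta d_k)$ between $(k,k)$ and $(t,k)$. Hence (17) gives
$$\frac{E(t,k)-E(k,k)}{\mu\nu}=\Pi(u_t,u_k)+O(\delta d_k)-\frac{\sqrt{Y_tY_k}}{2\mu\nu}\|n_t-n_k\|^2.$$

If $s<t$, the last term has the favorable sign, and $d_k\ge\nu/2$ for each $k$ in (21). By (16), each bracket is at most $-c_1\mu\nu d_k/2$.

If $s>t$, the last term is $O(\delta d_k)$ by (19), because $u_k-u_t\le A$. Each bracket is then at least
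$$\mu\nu(c_1d_k+\delta\nu)/2\ge\delta\mu\nu d_{k+1}/4.$$

In both cases, summing over $k$ gives (20).

**Step 4: Distant pairs and the minimizer.** We also allow $s=*$, with $\kappa_*=0$ and $W_*=\zeta_*=0$. By (4) and Lemma 4, $\langle\bar v_t,\zeta_s\rangle\ge0$ and $\langle\bar v_t,\zeta_t\rangle\le C_1\mu_t$. The vector $\partial\zeta_t$ has at most six nonzero coordinates, so $\langle\partial\zeta_t,\zeta_t-\zeta_s\rangle=O(\delta\mu_t)$. Therefore
$$D(t,s)\ge\kappa_s-(C_1+3)\mu_t+X,\qquad X=\langle W_t-W_{t+1},W_t-W_s\rangle.$$
With $z=\varphi_s-\varphi_t$, and $r_*=0$,
$$\begin{aligned}X={}&(r_t-r_{t+1})\big(r_t-r_sK(z)\big)+r_tr_{t+1}\big(1-K(\Delta_t)\big)\\&+r_sr_{t+1}\big(K(z-\Delta_t)-K(z)\big).\end{aligned}$$
Note that $(r_t-r_{t+1})r_t=(1+O(\delta))A\mu_t$. In each case below, all three terms are nonnegative.

- If $s=*$, or $s<t$ lies outside the window, the terms containing $r_s$ vanish. So $X\ge A\mu_t/2$.
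- If $s>t$ and $z\ge z_0$, then $r_s\le r_t$ and $1-K(z)\ge z_0^2/4$. The first term is at least $Az_0^2\mu_t/8$.
- If $s>t$, $z<z_0$ and $u_s-u_t>A$, then $s$ lies in the window. By (18), the third term is at least $r_sr_{t+1}\Delta_t(z-\Delta_t)/2\ge A\mu_t/8$.

By the choice of $A$, we have $X\ge(C_1+4)\mu_t$ in every case. Hence $D(t,s)\ge\kappa_s+\mu_t$. This completes the proof of (20), and it also gives $D(t,*)\ge\mu_t$.

**Step 5: Individual clients.** For an idle client, the left side in Lemma 1 is $D(t,s)$. For a client in group $j$, (4) shows that it is
$$D(t,s)+(1-\chi_j(u_t))\ell_j^s\ge D(t,s),$$
where $\ell_j^*=0$. For the pair $(*,t)$, the left side is the client's loss at $w_t$, which is at least $\mu_t/2$.

It remains to bound the gradients. We claim that each of $v_j^t$, $\bar v_t$ and $w_t-w_{t+1}$ has norm $O(\delta\sqrt{\mu_t})$ and increments $O(\delta\nu_t\sqrt{\mu_t})$.

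- For $v_j^t$, Lemma 3(b) gives $\nu_t^2/(\delta m_t)=O(\delta^2\mu_t)$, and $\chi_j$ is 1-Lipschitz.
- For $\bar v_t$, there are $O(h_t)$ live groups. Their weights are $O(m_t)$, with increments $O(m_t\nu_t)$, and $h_tm_t\le1$.
- For $w_t-w_{t+1}=\sqrt{Y_t}\,n_t+\partial\zeta_t$, Step 2 gives norm $O(\sqrt{\mu_t\nu_t})$ and increments $O(\nu_t\sqrt{\mu_t\nu_t})$. Also $\nu_t\le\delta^2$.

Since $\mu$ is increasing, any client's gradients $g^t$ therefore satisfy $\|g^t\|^2=O(\delta^2\mu_t)$ and
$$\|g^t-g^s\|^2=O\big(\delta^2\max\{\mu_t,\mu_s\}\min\{1,(u_t-u_s)^2\}\big).$$
For small $\delta$, these are at most $2L$ times the corresponding left sides. All inequalities of Lemma 1 hold. ∎
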